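\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\Large\bf When Less Is Enough: The Exact Value of Ordinal Feedback in Ranking Recovery with Personal Response Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinal comparison consists of a sign and a magnitude. Xu, Zhang and Wang (2025) showed that discarding the magnitudes improves the counting algorithm. We ask what the magnitudes are worth to the best possible algorithm, once every user has an unknown personal pattern function with $d$ free slopes. For $n$ items and $m$ comparisons per user, we find the exact exponent of the minimax ranking error and the sharp threshold for exact recovery. Both follow from an all-or-nothing rule: a user's magnitudes keep their full Fisher information if the string they form has probability below about $(\log n)^{-d}$, and they keep none of it otherwise. Binarization is therefore optimal among all procedures when $mH$ is below $d\log\log n$, where $H$ is the least entropy of a personal pattern. Above this point, a polynomial-time algorithm matches an oracle that knows the pattern of every user. The transition persists when the differences between users tend to zero. In that case the usable fraction of the information in the magnitudes is $\Phi\{(mH-d\log\log n)/\sqrt{mV}\}$, where $V$ is the variance of the log-probability of a magnitude. When each user makes few comparisons, any procedure that beats binarization on randomly assigned users is strictly worse than binarization on self-selected users.
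\end{abstract}

\section{Introduction}

Teams, products and language models are often ranked by comparing them two at a time. In the usual description, item $i$ has a score $\theta_i^\star$, and the outcome of comparing $i$ with $j$ depends on the gap $\gamma=\theta_i^\star-\theta_j^\star$. The classical models record only the winner \citep{thurstone,bt}. Ordinal models also record the strength of the preference \citep{agresti}, and such responses are now used to train reward models \citep{afsharrad}.

\citet{xzw} asked which of the two formats is better for ranking. In their model, a response $k\in\{\pm1,\ldots,\pm K\}$ has probability
\begin{equation}\label{eq:source}
\Pp(Y=k)\propto\exp\{\phi(\sign(k)\gamma)+\psi_\gamma(|k|)\},
\end{equation}
where $\phi$ is a link function and $\psi_\gamma$ is a pattern function. They proved that the counting algorithm \citep{sw} has a better error exponent when each response is replaced by its sign. This is a statement about one algorithm. If the pattern varies with $\gamma$, the magnitudes do carry information about the ranking: when item 1 beats item 3 more emphatically than item 2 does, item 1 is probably the better of the two. Is there a sense in which no algorithm can profit from this information?

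The usual reason to distrust magnitudes is that people use the scale differently. One user answers ``strongly'' at the slightest difference, and another almost never does. Users also choose what to evaluate, so their habits may be related to the items they see. On the other hand, a user who makes several comparisons reveals something about those habits, and one may hope to correct for them.

We determine exactly how far such a correction can go. Each user is given a personal pattern function in (\ref{eq:source}), with unknown intercepts and $d$ unknown slopes, and makes $m$ comparisons among $n$ items. Our contributions are the following.
\begin{itemize}
\item[(1)] We find the exact exponent of the minimax Kendall error and the sharp threshold for exact recovery (Theorem~\ref{thm:main}). The formula counts a user's magnitudes in full when they form a string of probability below about $(\log n)^{-d}$, and ignores them otherwise. A weighted counting algorithm attains it, with weights obtained from small linear programs.
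\item[(2)] We show that the value of ordinal feedback is governed by the entropy of the pattern function. As $m$ passes $d\log\log n$ divided by the least entropy, the exponent moves from that of binary data to that of an oracle who knows all the personal patterns (Theorem~\ref{thm:entropy}). For nearly identical users the transition has a Gaussian profile, which we compute (Theorem~\ref{thm:window}).
\item[(3)] We prove a form of ``less is more'' that applies to every procedure. When $m$ is small, any gain over binarization under random assignment of users is paid for by a strict loss under self-selection (Theorem~\ref{thm:price}).
\end{itemize}

The closest sharp result on ranking is that of \citet{cgz}, who found the minimax exponent for the binary Bradley--Terry--Luce (BTL) model and for a Gaussian model. Our binary exponent agrees with theirs in the BTL case. \citet{htx} obtained the asymptotic variance of the maximum likelihood estimator in ordinal models shared by all users, and \citet{ccb} quantified the Fisher information lost by turning ratings into rankings. \citet{wangshah} showed that arbitrarily miscalibrated scores can strictly beat rankings, which is compatible with the equality of exponents found here. \citet{aiyer} showed that ranking by average utility under heterogeneous preferences needs a number of repetitions per user that is logarithmic in the inverse gap. Our users share their preferences and differ only in how they express them.

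Personal patterns are incidental parameters in the sense of \citet{ns}. Personal intercepts can be removed by conditioning \citep{andersen}. This fails for slopes, because their sufficient statistic typically determines all of the user's magnitudes. For fixed $m$, such models may admit no valid estimating equation \citep{chamberlain,bonhomme}. Approximate equations were constructed by \citet{wl}, \citet{dw} and \citet{bjw}. The last paper uses orthogonality of a fixed order $j$ and allows $o(m^j)$ units. Our constraints are of the same kind, but their order grows exponentially in $m$, and the number of users is doubly exponential in $m$. The main difficulty is to find exactly how much information survives so many constraints.

Several ideas in the proofs come from elsewhere. The duality between polynomial approximation and mixture lower bounds is that of \citet{lns}. Our second-moment estimate, and the splitting of a sum into a part with high entropy and a part with Fourier decay, are modeled on work on Bernoulli convolutions \citep{ps,shmerkin}. The reduction of ranking to adjacent swaps follows \citet{cgz}.

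Section~\ref{sec:method} describes the model and the algorithm. Section~\ref{sec:when} gives the main results, first for a single user and then for the full ranking. Section~\ref{sec:entropy} evaluates the exponent in terms of entropy, and Section~\ref{sec:summary} concludes. All proofs are in the supplementary materials.

\medskip
\textbf{Notation and Definitions.} We write $[n]=\{1,\ldots,n\}$, $\I$ for an indicator, $|\cdot|$ for the maximum norm of a vector, and $\Phi$ for the standard normal distribution function. Logarithms are natural, and limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\section{Proposed Method}\label{sec:method}

\subsection{Personal Pattern Functions}

Fix $K\ge2$, $d\ge1$, a baseline pattern $\psi_\gamma$, and features $h(\gamma,k)\in\R^d$.

\begin{definition}[Style]
A style is a vector $\beta=(\alpha,\eta)\in\R^{K-1}\times\R^d$. A user of style $\beta$ responds according to (\ref{eq:source}) with the pattern function
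\[
\psi^\beta_\gamma(k)=\psi_\gamma(k)+\alpha_k+\eta^\top h(\gamma,k),\qquad k\in[K],\quad \alpha_K=0.
\]
\end{definition}

The intercepts $\alpha$ describe which levels a user favors. The slopes $\eta$ describe how the user's choice of level reacts to the gap.

\begin{assumption}\label{as:model}
The link $\phi$ is odd and of class $C^3$, with $\phi'>0$. As functions of $\gamma\in\R$, each $\psi_\gamma(k)$ is even and of class $C^2$, and each $h(\gamma,k)$ is even and real analytic. For $k\ne k'$, the curve $\gamma\mapsto h(\gamma,k)-h(\gamma,k')$ lies in no affine hyperplane of $\R^d$.
\end{assumption}

For example, one may take $h(\gamma,k)=k(\gamma^2,\gamma^4,\ldots,\gamma^{2d})$. The sign $z$ and the magnitude $X$ of a response are independent. The sign does not depend on the style, and its score and Fisher information are
\[
s(z,\gamma)=\phi'(\gamma)\{z-\tanh\phi(\gamma)\},\qquad I(\gamma)=\phi'(\gamma)^2/\cosh^2\phi(\gamma).
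\]
The magnitude has law $p_\beta(k\mid\gamma)\propto\exp\psi_\gamma^\beta(k)$, with score and information
\[
\ell_\beta(k\mid\gamma)=\partial_\gamma\log p_\beta(k\mid\gamma),\qquad
J_\beta(\gamma)=\sum_{k=1}^Kp_\beta(k\mid\gamma)\ell_\beta(k\mid\gamma)^2 .
\]

\subsection{Ordinal Comparison Graph}

The scores are $\theta_i^\star=q(\sigma(i)/n)$, where $\sigma$ is an unknown permutation and $q\in C^1[0,1]$ satisfies $q'>0$. A linear $q$ gives evenly spaced scores. Let $B=q(1)-q(0)$, and let $\nu$ be the law of $q(U)-q(U')$ for independent uniform variables $U,U'$ on $[0,1]$.

There are $L$ users. User $l$ has a \emph{list} of $m$ \emph{slots}, and each slot holds an independent, uniformly random ordered pair of distinct items. The gaps in the list form a vector $\bg^{(l)}\in\R^m$. Given the lists, the styles $\beta^{(1)},\ldots,\beta^{(L)}$ are unknown constants in
\[
\cB_n=\mathcal A\times[-\rho_n,\rho_n]^d,
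\]
and all responses are independent. An \emph{assignment} is any map from the collection of lists to $\cB_n^L$. Allowing every assignment expresses that we do not control who answers which list.

The radius $\rho_n$ may be fixed or may tend to zero. It enters through
\[
D=\Big\lceil\frac{\log n}{\log(\rho_n^{-1}\log n)}\Big\rceil,\qquad \Lambda=\log D .
\]
If $\rho_n\ge(\log n)^{-C}$, then $\Lambda=\log\log n+O(\log\log\log n)$. This is the case described in the abstract and the introduction.

\begin{assumption}\label{as:regime}
The set $\mathcal A\subset\R^{K-1}$ is nonempty and compact, $0<\rho_n\le1$, and $\rho_n=n^{-o(1)}$, so that $\Lambda\to\infty$. No $\beta\in\mathcal A\times[-1,1]^d$ makes $p_\beta(\cdot\mid\gamma)$ uniform for all $|\gamma|\le B$. Finally, $1\le m=O(\Lambda)$ and $Lm/(n^3\log n)\to\lambda\in(0,\infty)$.
\end{assumption}

Both assumptions are in force throughout. The scale $n^3\log n$ is the one at which exact recovery becomes possible, and the range $m=O(\Lambda)$ contains the whole transition. For an estimate $\widehat{\bm\theta}$, let $\tau(\widehat{\bm\theta},\bm\theta^\star)$ be the fraction of the $\binom n2$ pairs that it fails to order correctly. The minimax ranking error is
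\[
\mathfrak M_n=\inf_{\widehat{\bm\theta}}\ \sup_{\sigma,\ \text{assignments}}\E\,\tau(\widehat{\bm\theta},\bm\theta^\star).
\]

\subsection{A Weighted Counting Algorithm}

For a gap vector $\bg$ and a string of magnitudes $\bx\in[K]^m$, put
\[
P_{\bg,\beta}(\bx)=\prod_{a=1}^mp_\beta(x_a\mid\gamma_a),\qquad T_{\bg}(\bx)=\sum_{a=1}^mh(\gamma_a,x_a),
\]
and let $N(\bx)\in\mathbb Z^{K-1}$ count the occurrences of the levels $1,\ldots,K-1$. The pair $(N,T_{\bg})$ is sufficient for $\beta$. Fix a $\Lambda^{-2}$-net $\mathcal N\subset\cB_n$ of size at most $\Lambda^C$. Let $P^*_{\bg}(\bx)=\max_{\beta\in\mathcal N}P_{\bg,\beta}(\bx)$, and let $\widehat\beta(\bx)$ be a maximizer. The algorithm uses $\phi,\psi,h,\cB_n$ and a number $\bar B>B$. It does not use $q$.

\medskip\noindent\textbf{Step 1. A pilot estimate from the signs.}
Let $\bar z_{ij}$ be the average sign in favor of $i$ over all comparisons of $i$ with $j$, or zero if there are none. Let $g_{ij}\in[-\bar B,\bar B]$ minimize $|\tanh\phi(g)-\bar z_{ij}|$, and set $\check\theta_i=n^{-1}\sum_{j\ne i}g_{ij}$. Write $\check{\bg}^{(l)}$ for the gaps of list $l$ computed from $\check{\bm\theta}$.

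\medskip\noindent\textbf{Step 2. Weights for the magnitudes.}
For $\bg\in[-2\bar B,2\bar B]^m$, start from
\[
u^0_{\bg}(\bx)=\ell_{\widehat\beta(\bx)}(x_1\mid\gamma_1)\,\I\{P^*_{\bg}(\bx)<D^{-d}\}.
\]
Let $C_1=1+2\sup|\ell_\beta(k\mid\gamma)|$, with the supremum over $k$, $|\gamma|\le2\bar B$ and $\beta\in\mathcal A\times[-1,1]^d$. Let $u_{\bg}$ minimize $\max_{\beta\in\mathcal N}\E_{\bg,\beta}|u-u^0_{\bg}|$ over the functions $u:[K]^m\to[-C_1,C_1]$ that satisfy
\begin{equation}\label{eq:constraints}
\E_{\bg,0}\big[u(\bX)\,Q(N(\bX),T_{\bg}(\bX))\big]=0
\end{equation}
for every $Q$ such that each $Q(N,\cdot)$ is a polynomial of degree at most $5D$. This is a feasible linear program with $(\log n)^{O(1)}$ variables and constraints. The weight $u_{la}$ of slot $a$ of user $l$ is $u_{\bg}(\bx)$, where $\bg$ and $\bx$ are $\check\bg^{(l)}$ and the observed magnitudes, with coordinates $1$ and $a$ exchanged.

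\medskip\noindent\textbf{Step 3. The weighted count.}
Let $\mathcal O_i$ be the set of slots $(l,a)$ that contain item $i$. Let $\iota=1$ if $i$ is the first item in the slot, and $\iota=-1$ otherwise. Rank the items by
\begin{equation}\label{eq:estimator}
\widehat\theta_i=\check\theta_i+
\frac{\sum_{(l,a)\in\mathcal O_i}\iota\,\{s(z_a^{(l)},\check\gamma_a^{(l)})+u_{la}\}}
{\sum_{(l,a)\in\mathcal O_i}\{I(\check\gamma_a^{(l)})+u_{la}^2\}},
\end{equation}
with $0/0=0$. The \emph{binarized algorithm} is obtained by setting every $u_{la}$ to zero.

\section{When Is Ordinal Comparison Data Better?}\label{sec:when}

\subsection{Single-User Problem}

We first ask how much one user's magnitudes say about the first gap in that user's list.

\begin{definition}[Rare Strings]
The set of rare strings and its probability are
\[
\cR_{\bg,\beta}=\{\bx:P_{\bg,\beta}(\bx)<D^{-d}\},\qquad \pi(\bg,\beta)=P_{\bg,\beta}(\cR_{\bg,\beta}).
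\]
The truncated score is $\ell^{\cR}_{\bg,\beta}(\bx)=\ell_\beta(x_1\mid\gamma_1)\,\I\{\bx\in\cR_{\bg,\beta}\}$.
\end{definition}

A statement holds \emph{for typical lists} if there are sets $\Gamma_n\subset[-B,B]^m$ with $\nu^{\otimes m}(\Gamma_n)\to1$ such that it holds uniformly over all $\bg$ within distance $n^{-1/2}$ of $\Gamma_n$. The next two theorems identify the truncated score as the usable part of the score.

\begin{theorem}[\textbf{Rare Strings Keep Their Information}]\label{thm:keep}
For large $n$, we have $|\E_{\bg,\beta}u_{\bg}|\le n^{-2}$ for all $\bg\in[-2\bar B,2\bar B]^m$ and $\beta\in\cB_n$. For typical lists,
\[
\sup_{\beta\in\cB_n}\E_{\bg,\beta}\big|u_{\bg}-\ell^{\cR}_{\bg,\beta}\big|\longrightarrow0 .
\]
\end{theorem}

For the converse, divide $[-\rho_n,\rho_n]^d$ into cubes of half-width $\varrho=\rho_n/\lceil\log n\rceil$. A \emph{cell} is the product of a point of $\mathcal A$ with one of these cubes. We write $\langle\cdot\rangle$ for the uniform average over $\beta$ in a given cell.

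\begin{theorem}[\textbf{Other Strings Lose Their Information}]\label{thm:lose}
For typical lists and uniformly over cells, the following holds, where $\beta_0$ is the center of the cell. There is a function $r$ on the cell, with $\langle r\rangle=0$ and $\sup|r|\le n^{o(1)}$, such that
\[
\frac{\big\langle(1-\delta r)\,P_{\bg+\delta\bm e_1,\beta}(\bx)\big\rangle}{\big\langle P_{\bg,\beta}(\bx)\big\rangle}
=1+\delta\{\zeta(\bx)+o(1)\}
\]
uniformly in $\bx$ and $|\delta|\le C/n$. Here $\bm e_1=(1,0,\ldots,0)$, $|\zeta|\le C$, and $\E_{\bg,\beta_0}|\zeta-\ell^{\cR}_{\bg,\beta_0}|\to0$.
\end{theorem}

Thus a tiny change in the distribution of styles can hide a change in the gap, except on the rare strings. The level $D^{-d}$ has a simple explanation. To precision $1/n$, the effect of the slopes on the likelihood is a polynomial of degree about $D$ in $T_{\bg}$, and such polynomials can tell apart about $D^d$ regions of $\R^d$. The strings of probability well above $D^{-d}$ are few enough for each to have its own region, so the distribution of styles can control their probabilities one by one. The rare strings are so numerous that every region contains all values of $x_1$ in their usual proportions.

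\subsection{Multiple-Item Ranking Problem}

Define the usable information in a magnitude by
\begin{equation}\label{eq:usable}
J^{(n)}(\gamma_1)=\E\Big[\inf_{\beta\in\cB_n}J_\beta(\gamma_1)\,\pi(\bg,\beta)\Big],
\end{equation}
where $\gamma_2,\ldots,\gamma_m$ are independent with law $\nu$. For a position $t\in[0,1]$ in the ranking, let
\[
\mathcal I_n(t)=\int_0^1(I+J^{(n)})\big(q(t)-q(t')\big)\,dt',\qquad
\cE_n(t)=\tfrac12q'(t)^2\,\mathcal I_n(t),\qquad \cE_n=\min_t\cE_n(t).
\]
Define $\cE^{\rm bin}(t)$ and $\cE^{\rm bin}$ by replacing $J^{(n)}$ with $0$. Define $\cE^{\rm orc}$ by replacing it with $\min_{\beta\in\cB_n}J_\beta$. Then $\cE^{\rm bin}\le\cE_n\le\cE^{\rm orc}$.

\begin{theorem}[\textbf{Exact Ranking Exponent}]\label{thm:main}
The minimax ranking error is
\[
\mathfrak M_n=n^{-1-\lambda\cE_n+o(1)},
\]
and the estimator (\ref{eq:estimator}) attains it. If $\liminf\lambda\cE_n>1$, this estimator recovers the whole ranking with probability tending to one, uniformly over rankings and assignments. If $\limsup\lambda\cE_n<1$, the worst-case probability of exact recovery tends to zero for every procedure.

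If only the signs are observed, the same statements hold with $\cE^{\rm bin}$ and the binarized algorithm. If the styles are revealed, the minimax exponent and the threshold are given by $\cE^{\rm orc}$.
\end{theorem}

The two extremes can be far apart. For instance, take $\psi^\beta_\gamma(k)=\alpha_k-k+(2+\eta)k\gamma^2$ and $\phi(\gamma)=\varepsilon\gamma$. Then $\cE^{\rm bin}=O(\varepsilon^2)$ as $\varepsilon\to0$, while $\cE^{\rm orc}$ stays bounded away from zero.

There are only $K^m$ strings, so $\pi\le K^mD^{-d}$. Hence binarization is minimax optimal, whatever the pattern function, when $K^m=o(D^d)$. In this range an attempt to use the magnitudes is actually harmful.

\begin{theorem}[\textbf{The Price of Using Magnitudes}]\label{thm:price}
Suppose that $K^m=o(D^d)$. Consider two adjacent items whose ranks divided by $n$ tend to $t$, and put $E=\cE^{\rm bin}(t)$.
\begin{itemize}
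\item[(1)] Under every assignment, the binarized algorithm misorders them with probability at most $n^{-\lambda E+o(1)}$.
\item[(2)] Fix $\alpha\in\mathcal A$ and $E'>E$. Suppose that a procedure misorders them with probability at most $n^{-\lambda E'}$ when the styles are i.i.d.\ uniform on $\{\alpha\}\times[-\rho_n,\rho_n]^d$ and independent of the lists. Then, after the scores of the two items are exchanged, there is an assignment under which it misorders them with probability at least $n^{-\lambda E''-o(1)}$, where
\[
E''=\big(\max\{2\sqrt E-\sqrt{E'},0\}\big)^2<E .
\]
\end{itemize}
\end{theorem}

\section{Entropy Analysis}\label{sec:entropy}

For the counting algorithm, \citet{xzw} found that the effect of binarization depends on the signal-to-noise ratio of the magnitude. For the optimal algorithm, (\ref{eq:usable}) points to a different feature of the pattern. Let $\gamma\sim\nu$ and $X\sim p_\beta(\cdot\mid\gamma)$, and define
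\[
H(\beta)=\E\{-\log p_\beta(X\mid\gamma)\},\qquad V(\beta)=\mathrm{Var}\{\log p_\beta(X\mid\gamma)\}.
\]

\begin{theorem}[\textbf{Entropy Threshold}]\label{thm:entropy}
Suppose that $\rho_n$ is constant, and let
\[
m^\star=\frac{d\log\log n}{\min_{\beta\in\cB_n}H(\beta)} .
\]
If $\limsup m/m^\star<1$, then $\cE_n\to\cE^{\rm bin}$. If $\liminf m/m^\star>1$, then $\cE_n\to\cE^{\rm orc}$.
\end{theorem}

The total number of comparisons is the same on both sides of this threshold. All that changes is how they are divided among the users. The dimension in $m^\star$ counts slopes and not intercepts.

The next result resolves the transition when the users are almost identical, so that the model is a vanishing perturbation of (\ref{eq:source}).

\begin{theorem}[\textbf{Gaussian Transition}]\label{thm:window}
Suppose that $\mathcal A=\{0\}$ and $\rho_n\Lambda\to0$. Then, uniformly in $t$,
\[
\mathcal I_n(t)=\int_0^1\Big\{I+\Phi\Big(\frac{mH(0)-d\Lambda}{\sqrt{mV(0)}}\Big)J_0\Big\}\big(q(t)-q(t')\big)\,dt'+o(1).
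\]
If also $\rho_n\ge(\log n)^{-C}$, then $\Lambda$ may be replaced by $\log\log n$.
\end{theorem}

The factor multiplying $J_0$ is also the asymptotic error probability of the best code that compresses the user's magnitudes into $D^d$ codewords \citep{strassen}. In this sense the magnitudes are useful exactly when they cannot be compressed that far.

\section{Summary}\label{sec:summary}

When users have personal pattern functions, the worth of an ordinal response depends on how improbable the user's whole string of magnitudes is. This rule gives the exact ranking exponent, the recovery threshold, and the range in which binary feedback cannot be improved upon.

The results have three limits. They are asymptotic in the slowly growing quantity $\Lambda$, and we make no numerical claims for moderate $n$. The lower bounds allow styles to be related to lists, which a strictly randomized survey would prevent. Finally, the personal effects enter the pattern function linearly through known features. Personal cut points in a cumulative link model are not covered.

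\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminaries}

Put $b=\lceil\Lambda^{1/3}\rceil$. We will often use that $\Lambda^Ce^{-c\sqrt b}\to0$, $b=o(\sqrt\Lambda)$ and $D\le\log n$. On the compact ranges in use, all $p_\beta(k\mid\gamma)$ are bounded below, and
\begin{equation}\label{eq:lip}
|\log P_{\bg,\beta}(\bx)-\log P_{\bg',\beta'}(\bx)|\le Cm(|\bg-\bg'|+|\beta-\beta'|).
\end{equation}
Hence $P_{\bg,\beta}\le2P^*_{\bg}$ for every $\beta\in\cB_n$, and the measure $P^*_{\bg}$ has total mass at most $\Lambda^C$.

Choose $c_0>0$ so small that $m\le c_0\Lambda$ forces every string to have probability at least $D^{-d/2}$. We call lists \emph{short} if $m\le c_0\Lambda$ and \emph{long} otherwise.

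Throughout, $\bg^\circ\sim\nu^{\otimes m}$. The set $\Gamma_n$ is the intersection of finitely many events for $\bg^\circ$, each of probability tending to one, which are specified as they arise. A typical list $\bg$ comes with a point $\bg^\circ\in\Gamma_n$ such that $|\bg-\bg^\circ|\le n^{-1/2}$. Writing $T^\circ=T_{\bg^\circ}$, we have
\begin{equation}\label{eq:close}
P_{\bg,\beta}=(1+o(1))P_{\bg^\circ,\beta},\qquad |T_{\bg}-T^\circ|\le Cmn^{-1/2}=o(D^{-2}).
\end{equation}
The following lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:phase}
Let $h_k=h(\cdot,k)-h(\cdot,K)$ and $\gamma\sim\nu$. For all $\vartheta=(\omega,\xi)\in[-\pi,\pi]^{K-1}\times\R^d$,
\[
\E\sum_{k<K}\big\{1-\cos(\omega_k+\xi^\top h_k(\gamma))\big\}\ge c\min\{1,|\vartheta|^2\}.
\]
\end{lemma}

\begin{lemma}\label{lem:coll}
There is an integer $k_0$ with the following property. Call two strings far if they differ in at least $k_0$ places, and near otherwise. Write $\bx\sim_w\bx'$ if $|T^\circ(\bx)-T^\circ(\bx')|\le w$. For $0<w\le1$ and lists of any length at most $m$,
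\[
\E\sum_{\substack{\bx\sim_w\bx'\\ \rm far}}P^*_{\bg^\circ}(\bx)P^*_{\bg^\circ}(\bx')\le\Lambda^Cw^d,
\qquad
\E\sum_{\substack{\bx\sim_w\bx',\ \bx\ne\bx'\\ \rm near}}P^*_{\bg^\circ}(\bx)\le\Lambda^Cw^c .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
The following hold for typical lists, uniformly in $\beta\in\cB_n$.
\begin{itemize}
\item[(i)] Let $\bg'$ be $\bg$ or $\bg^\circ$ with at most $b$ coordinates deleted, and let $\bx'$ be $\bx$ with the same coordinates deleted. If $|\kappa|\le Cb$, the set $\{\bx:P^*_{\bg'}(\bx')<e^\kappa D^{-d}\}$ differs from $\cR_{\bg,\beta}$ by a set of $P_{\bg,\beta}$-probability $o(1)$.
\item[(ii)] $\E_{\bg,\beta}\,\ell^{\cR}_{\bg,\beta}=o(1)$ and $\E_{\bg,\beta}(\ell^{\cR}_{\bg,\beta})^2=J_\beta(\gamma_1)\pi(\bg,\beta)+o(1)$.
\item[(iii)] $J_\beta(\gamma_1)\pi(\bg,\beta)$ changes by $o(1)$ if $\bg$ is replaced by $\bg^\circ$, or if $\beta$ is moved by $o(1/\Lambda)$.
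\item[(iv)] $\E_{\bg,\beta}|u^0_{\bg}-\ell^{\cR}_{\bg,\beta}|=o(1)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $Q\ne0$ be a real polynomial of degree at most $D'$ on $\R^d$, and let $R\ge1$ and $\mu\ge2$. For all $v\in[-R,R]^d$ outside a set of volume at most $CR^{d-1}D'\log(R\mu)/\mu$, we have $Q(v)\ne0$ and
\[
|Q(v+y)/Q(v)-1|\le e^{C\mu|y|}-1\qquad\text{for all }y\in\R^d.
\]
Here $C$ depends only on $d$.
\end{lemma}

Call a slot \emph{regular} if the gap vector of its list, with that slot exchanged with the first, is within $n^{-1/2}/2$ of $\Gamma_n$.

\begin{lemma}\label{lem:lists}
Condition a random list on having item $i$ at a given position of its first slot. Uniformly in $i$, this slot is regular with probability $1-o(1)$, and
\[
\E\Big[I(\gamma_1)+\inf_{\beta\in\cB_n}J_\beta(\gamma_1)\pi(\bg,\beta)\Big]=\mathcal I_n(\sigma(i)/n)+o(1).
\]
The functions $\mathcal I_n$ are equicontinuous and lie between two positive constants.
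\end{lemma}

\section{Proof of Theorems}

\noindent\textbf{Proof of Theorem \ref{thm:keep}.}

\smallskip\noindent\textbf{Step 1. The bias.}
The ratio $P_{\bg,\beta}/P_{\bg,0}$ equals $\exp(\alpha^\top N+\eta^\top T_{\bg})$ times a constant that is at most $e^{Cm}$. Expand $\exp(\eta^\top T_{\bg})$ in its power series. By (\ref{eq:constraints}), the terms of degree at most $5D$ contribute nothing to $\E_{\bg,\beta}u_{\bg}$. Put $y=\rho_n^{-1}\log n$, so that $D/\rho_n\ge y/\log y$, $m\le C\log y$ and $y^D\ge n$. For large $n$,
\[
|\E_{\bg,\beta}u_{\bg}|\le e^{Cm}(Cm\rho_n/D)^{5D}\le e^{Cm}y^{-5D/2}\le n^{-2}.
\]

For short lists, $u^0_{\bg}$, $u_{\bg}$ and $\ell^{\cR}_{\bg,\beta}$ all vanish, so assume that the lists are long. By Lemma~\ref{lem:window}(iv) and (\ref{eq:lip}), it suffices to show that the value of the linear program tends to zero for typical lists.

\smallskip\noindent\textbf{Step 2. On rare strings the sufficient statistic is spread out.}
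Let $w=e^{-2b}/D$, let $U$ be an independent uniform vector in $[-\frac12,\frac12]^d$, and put
\[
Z=\big(N(\bX),\,T^\circ(\bX)+wU\big)\in\mathbb G=\mathbb Z^{K-1}\times\R^d .
\]
Give $\mathbb G$ the product of counting measure and Lebesgue measure. Let $\bg'$ and $\bX'$ consist of the coordinates $b+1,\ldots,m$ of $\bg^\circ$ and $\bX$, and let $A=\{P^*_{\bg'}(\bX')<w^d\}$. Under $P_{\bg^\circ,\beta}$ restricted to $A$, let $f_\beta$ be the subprobability density of the analogue of $Z$ formed from the coordinates $b+1,\ldots,m$. Define $\widetilde f_\beta$ in the same way from the coordinates $2,\ldots,m$, with the same event $A$.

Summing over strings indexed by $b+1,\ldots,m$, we have
\[
\|f_\beta\|_2^2\le w^{-d}\sum_{\bx,\bx'\in A,\ \bx\sim_w\bx'}P_{\bg',\beta}(\bx)P_{\bg',\beta}(\bx').
\]
Each string has at most $\Lambda^C$ near strings, and each string in $A$ has probability at most $2w^d$. The near pairs therefore contribute at most $\Lambda^C$. Lemma~\ref{lem:coll} handles the far pairs, and we obtain
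\begin{equation}\label{eq:L2}
\E\sup_{\beta\in\cB_n}\|f_\beta\|_2^2\le\Lambda^C .
\end{equation}
By Markov's inequality, we may require $\sup_\beta\|f_\beta\|_2\le\Lambda^C$ on $\Gamma_n$, with a larger $C$.

\smallskip\noindent\textbf{Step 3. The density $\widetilde f_\beta$ is almost invariant under bounded shifts.}
Let $\mathcal F$ be the Fourier transform on $\mathbb G$. Then $\mathcal F\widetilde f_\beta=\mathcal Ff_\beta\prod_{a=2}^b\varphi_a$, where $\varphi_a$ is the characteristic function of the contribution of coordinate $a$. All levels have probability bounded below, so
\[
|\varphi_a(\vartheta)|^2\le1-c\sum_{k<K}\{1-\cos(\omega_k+\xi^\top h_k(\gamma_a^\circ))\}.
\]
The gaps $\gamma_2^\circ,\ldots,\gamma_b^\circ$ are independent of each other and of $f_\beta$. Put $\varepsilon=b^{-1/4}$. Lemma~\ref{lem:phase}, Plancherel's identity and (\ref{eq:L2}) give, for each $\beta$,
\[
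\E\int_{|\vartheta|>\varepsilon}|\mathcal F\widetilde f_\beta|^2\le\Lambda^Ce^{-c\sqrt b}.
\]
By Markov's inequality and a union bound, we may require on $\Gamma_n$ that the integral be at most $e^{-c\sqrt b}$ for all $\beta\in\mathcal N$, with a smaller $c$.

Take a Schwartz function $\Theta_0$ on $\R^{K-1+d}$ whose Fourier transform equals one on $\{|\vartheta|\le1\}$ and vanishes outside $\{|\vartheta|\le2\}$. Let $\Theta(v)=\varepsilon^{K-1+d}\Theta_0(\varepsilon v)$ for $v\in\mathbb G$. By Poisson summation, $\mathcal F\Theta$ is bounded and equals one on $\{|\vartheta|\le\varepsilon\}$. Also $\|\Theta-\Theta(\cdot-v)\|_1\le C\varepsilon$ for $|v|\le C$. For such $v\in\mathbb G$, the function $\widetilde f_\beta-\widetilde f_\beta(\cdot-v)$ is supported on a set of measure at most $\Lambda^C$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:shift}
\|\widetilde f_\beta-\widetilde f_\beta(\cdot-v)\|_1\le\Lambda^C\|\widetilde f_\beta-\widetilde f_\beta*\Theta\|_2+C\varepsilon=o(1)
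\end{equation}
for $\beta\in\mathcal N$. By (\ref{eq:lip}), the left side is then $o(1)$ uniformly over $\beta\in\cB_n$.

\smallskip\noindent\textbf{Step 4. The conditional mean of $u^0_{\bg}$ given $Z$ is small.}
Let $v_k\in\mathbb G$ be the contribution of the first coordinate when $X_1=k$. Under $P_{\bg^\circ,\beta}$,
\[
\E\big|\E[\ell_\beta(X_1\mid\gamma_1^\circ)\I_A\mid Z]\big|
=\Big\|\sum_kp_\beta(k\mid\gamma_1^\circ)\ell_\beta(k\mid\gamma^\circ_1)\widetilde f_\beta(\cdot-v_k)\Big\|_1=o(1),
\]
by (\ref{eq:shift}) and because the score has mean zero. By Lemma~\ref{lem:window}(i) and (iv), $u^0_{\bg}$ is within $o(1)$ in mean of $\ell_\beta(X_1\mid\gamma_1^\circ)\I_A$.

Put $\bar u(Z)=\E_{\bg,0}[u^0_{\bg}\mid Z]$. On the strings compatible with a given value of $Z$, the ratio $P_{\bg^\circ,\beta}/P_{\bg,0}$ is constant up to a factor $1+o(1)$. Hence $\bar u(Z)=\E_{\bg^\circ,\beta}[u^0_{\bg}\mid Z]+o(1)$, and
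\begin{equation}\label{eq:condmean}
\sup_{\beta\in\cB_n}\E_{\bg,\beta}|\bar u(Z)|=o(1).
\end{equation}

\smallskip\noindent\textbf{Step 5. Duality.}
Fix a function $Q$ as in (\ref{eq:constraints}). Apply Lemma~\ref{lem:flat} to each nonzero $Q(N,\cdot)$, with $R=Cm$ and $\mu=De^b$. There are at most $\Lambda^C$ values of $N$, so the exceptional sets form a set $\Omega\subset\mathbb G$ of measure at most $\Lambda^Ce^{-b}$. By (\ref{eq:close}), $T_{\bg}(\bX)$ is within $w$ of the second component of $Z$. Since $\mu w=e^{-b}$,
\[
Q(N(\bX),T_{\bg}(\bX))=Q(Z)\{1+O(e^{-b})\}\qquad\text{whenever }Z\notin\Omega .
\]
Averaging over $U$, define
\[
u^Q(\bx)=\E\Big[\big\{u^0_{\bg}(\bX)-\bar u(Z)-e^{-b/2}\sign Q(Z)\big\}\I\{Z\notin\Omega\}\,\Big|\,\bX=\bx\Big].
\]
Then $|u^Q|\le C_1$. Under $P_{\bg,0}$, the variable $u^0_{\bg}-\bar u(Z)$ has mean zero given $Z$. Therefore
\begin{equation}\label{eq:dual}
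\E_{\bg,0}[u^Q\,Q(N,T_{\bg})]\le(Ce^{-b}-e^{-b/2})\,\E_{\bg,0}\big[|Q(Z)|\I\{Z\notin\Omega\}\big]\le0 .
\end{equation}
On $A$, the density of $Z$ is the convolution of $f_\beta$ with a probability measure. So the event $A\cap\{Z\in\Omega\}$ has probability at most $2\|f_\beta\|_2(\Lambda^Ce^{-b})^{1/2}=o(1)$ under $P_{\bg,\beta}$. Together with Step 4, this gives
\[
\sup_\beta\E_{\bg,\beta}|u^Q-u^0_{\bg}|
\le e^{-b/2}+\sup_\beta\E_{\bg,\beta}\big[|\bar u(Z)|+|u^0_{\bg}|\I\{Z\in\Omega\}\big]\le\varepsilon_n,
\]
where $\varepsilon_n\to0$ does not depend on $Q$.

Let $\mathcal U$ be the compact convex set of functions $u$ with $|u|\le C_1$ and $\sup_\beta\E_{\bg,\beta}|u-u^0_{\bg}|\le\varepsilon_n$. Suppose that $\mathcal U$ misses the subspace defined by (\ref{eq:constraints}). By separation, some $Q$ then satisfies $\E_{\bg,0}[u\,Q(N,T_{\bg})]>0$ for all $u\in\mathcal U$. This contradicts (\ref{eq:dual}), because $u^Q\in\mathcal U$. The value of the linear program is thus at most $\varepsilon_n$. \hfill$\blacksquare$

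\bigskip\noindent\textbf{Proof of Theorem \ref{thm:lose}.}

\smallskip\noindent\textbf{Step 1. Likely strings are isolated.}
Now let $w=e^{2b}/D$. Define the likely strings and the crowded strings by
\[
\mathcal L=\{\bx:P^*_{\bg^\circ}(\bx)\ge e^bw^d\},\qquad
\mathcal C=\{\bx:\bx\sim_w\bx'\text{ for some }\bx'\in\mathcal L\setminus\{\bx\}\}.
\]
Lemma~\ref{lem:coll} gives $\E P^*_{\bg^\circ}(\mathcal C)\le\Lambda^C(e^{-b}+w^c)\to0$. We require $P^*_{\bg^\circ}(\mathcal C)=o(1)$ on $\Gamma_n$. Put
\[
F(v)=\sum_{\bx\in\mathcal L\setminus\mathcal C}\ell_{\beta_0}(x_1\mid\gamma_1)\max\Big\{0,\,1-\frac{3|v-T_{\bg}(\bx)|}{w}\Big\},\qquad v\in\R^d .
\]
By (\ref{eq:close}), the terms have disjoint supports. So $F$ is bounded by $C$ and has Lipschitz constant at most $C/w$. For $\bx\notin\mathcal C$, we have $F(T_{\bg}(\bx))=\ell_{\beta_0}(x_1\mid\gamma_1)\I\{\bx\in\mathcal L\}$. Let
\[
\zeta(\bx)=\ell_{\beta_0}(x_1\mid\gamma_1)-F(T_{\bg}(\bx)).
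\]
Lemma~\ref{lem:window}(i) gives $\E_{\bg,\beta_0}|\zeta-\ell^{\cR}_{\bg,\beta_0}|\to0$. Part (ii) of that lemma then gives $\E_{\bg,\beta_0}F(T_{\bg})=o(1)$.

\smallskip\noindent\textbf{Step 2. Polynomial approximation.}
Let $D'=\lceil De^{-b}\rceil$. Take a cube $[-R,R]^d$, with $1\le R\le Cm$, that contains all values of $T_{\bg}$. By Jackson's theorem, some polynomial $Q$ of degree at most $D'$ satisfies $|Q-F|\le CR/(wD')\le Cme^{-b}$ on this cube. In particular $Q$ is bounded on $[-1,1]^d$. Expanding it in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^{D'}$.

\smallskip\noindent\textbf{Step 3. From the polynomial to a distribution of styles.}
Write the points of the cell as $\beta=\beta_0+(0,\eta)$ with $|\eta|\le\varrho$. Then
\[
P_{\bg,\beta}=P_{\bg,\beta_0}\exp\{\eta^\top T_{\bg}-a(\eta)\},
\]
where $a(\eta)$ is a normalizing constant and both terms in the exponent are $O(m\varrho)=o(1)$. Let $\chi$ be the density of the average of $D'+2$ independent uniform vectors in $[-\varrho,\varrho]^d$. Its partial derivatives of order $j\le D'$ are bounded by $\{(D'+2)/\varrho\}^{j+d}$. Define
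\[
r_0(\eta)=(2\varrho)^de^{a(\eta)}\,Q(-\partial)\chi(\eta).
\]
Then $\log\sup|r_0|\le CD'\log(\rho_n^{-1}\log n)\le Ce^{-b}\log n$. Integration by parts gives
\begin{align*}
\langle r_0P_{\bg,\beta}(\bx)\rangle
&=P_{\bg,\beta_0}(\bx)\,Q(T_{\bg}(\bx))\int\chi(\eta)e^{\eta^\top T_{\bg}(\bx)}d\eta\\
&=\langle P_{\bg,\beta}(\bx)\rangle\{F(T_{\bg}(\bx))+o(1)\}.
\end{align*}
Summing over $\bx$ and using Step 1 shows that $\langle r_0\rangle=o(1)$. Hence $r=r_0-\langle r_0\rangle$ also satisfies $\langle rP_{\bg,\beta}\rangle=\langle P_{\bg,\beta}\rangle\{F(T_{\bg})+o(1)\}$. Finally,
\[
(1-\delta r)P_{\bg+\delta\bm e_1,\beta}(\bx)=P_{\bg,\beta}(\bx)\{1+\delta\ell_\beta(x_1\mid\gamma_1)-\delta r+O(\delta^2n^{o(1)})\}.
\]
Averaging over the cell proves the theorem. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Put $M=2Lm/n=(2\lambda+o(1))n^2\log n$ and $t_i=\sigma(i)/n$. Steps 1--4 prove the upper bound, and Steps 5--7 prove the lower bound.

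In Steps 1--4, we subtract a constant from the scores so that $\sum_i\theta_i^\star=0$. We fix a constant $A_0>2+\lambda\sup_{n,t}\cE_n(t)$, on which other constants may depend. An event holds \emph{with high probability} if it fails with probability $O(n^{-A_0})$. All bounds are uniform over rankings and assignments.

\smallskip\noindent\textbf{Step 1. The lists.}
Define the following functions of the lists:
\[
v_{la}=J_{\beta^{(l)}}(\gamma_a^{(l)})\,\pi(\bg^{(l)},\beta^{(l)}),\qquad
G_i=\sum_{(l,a)\in\mathcal O_i}\{I(\gamma_a^{(l)})+v_{la}\}.
\]
With high probability, the following hold for all $i$ and $j$.
\begin{itemize}
\item[(a)] Each pair of distinct items is compared between $M/(2n)$ and $2M/n$ times.
\item[(b)] There are at most $CMm/n$ pairs of distinct positions in a common list that hold $i$ and $j$. This includes the case $i=j$.
\item[(c)] All but $o(M)$ slots in $\mathcal O_i$ are regular.
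\item[(d)] $M\{\mathcal I_n(t_i)-o(1)\}\le G_i\le CM$.
\end{itemize}
For the lower bound in (d), first replace $v_{la}$ by its infimum over styles. Each claim then concerns a sum over users of independent terms bounded by $Cm^2$, and follows from Bernstein's inequality and Lemma~\ref{lem:lists}. We condition on lists that satisfy (a)--(d).

\smallskip\noindent\textbf{Step 2. The pilot estimate.}
Let $e_i=\check\theta_i-\theta_i^\star$. The map $\bar z_{ij}\mapsto g_{ij}$ is Lipschitz, and is of class $C^2$ in a fixed neighborhood of $\E\bar z_{ij}$. By (a), $g_{ij}$ has bias and variance $O(n/M)$. Hence $|\E e_i|\le C/(n\log n)$ and $\E e_i^2\le C/M$.

Changing one sign changes two of the $e_i$, each by at most $C/M$. Each $e_i$ depends on at most $2M$ signs, and there are $nM/2$ signs in all. The bounded differences inequality gives, with high probability,
\begin{equation}\label{eq:pilot}
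\max_i|e_i|\le C/n,\qquad \sum_i|e_i|\le C/\sqrt{\log n}.
\end{equation}

\smallskip\noindent\textbf{Step 3. Linearization.}
Assume (\ref{eq:pilot}). Let $\E'$ denote expectation given the lists and the signs. The magnitudes are independent of the signs, so under $\E'$ they keep their original law, while the pilot is fixed. Taylor's formula and the bias bound in Theorem~\ref{thm:keep} give, with the index $l$ suppressed,
\[
\E'u_{a}=\sum_{a'=1}^m(\gamma_{a'}-\check\gamma_{a'})\,
\E_{\check\bg,\beta}\big[u_{a}\,\ell_\beta(X_{a'}\mid\check\gamma_{a'})\big]+O(m^2/n^2).
\]
All the expectations on the right are bounded. If the slot is regular, then the reordered pilot list is typical. Theorem~\ref{thm:keep} and Lemma~\ref{lem:window}(ii)--(iii) then show that the expectation with $a'=a$ and the second moment $\E'u_a^2$ both equal $v_{la}+o(1)$.

Multiply by $\iota$ and sum over $\mathcal O_i$. If the slot compares $i$ with $j$, then $\iota(\gamma_a-\check\gamma_a)=e_j-e_i$. By (b) and (\ref{eq:pilot}), the terms $e_j$ and all the terms with $a'\ne a$ contribute at most
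\[
C\,\frac{Mm}{n}\sum_j|e_j|=o(M/n).
\]
Using (c), we obtain $\sum_{\mathcal O_i}\iota\,\E'u_{la}=-e_i\sum_{\mathcal O_i}v_{la}+o(M/n)$.

For the signs, $\E\,\partial_\gamma s(z,\gamma)=-I(\gamma)$. Taylor's formula, Hoeffding's inequality and (\ref{eq:pilot}) give, with high probability,
\[
\sum_{\mathcal O_i}\iota\,s(z,\check\gamma)=\sum_{\mathcal O_i}\iota\,s(z,\gamma)-e_i\sum_{\mathcal O_i}I(\gamma)+o(M/n).
\]
The numerator in (\ref{eq:estimator}) is therefore $W_i-G_ie_i+o(M/n)$, where
\[
W_i=\sum_{(l,a)\in\mathcal O_i}\iota\,\{s(z_a^{(l)},\gamma_a^{(l)})+u_{la}-\E'u_{la}\}.
\]
By Hoeffding's inequality over users, the denominator is $G_i+o(M)$ with high probability.

\smallskip\noindent\textbf{Step 4. The probability of an inversion.}
Reveal the signs one at a time, and then the magnitudes one user at a time. This makes $W_i$ the final value of a martingale with increments bounded by $Cm$. On the event (\ref{eq:pilot}), Step 3 and (b) show that its predictable variance is $G_i+o(M)$, and that its predictable covariance with $W_j$ is $o(M)$ for $j\ne i$.

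We use the inequality of \citet{freedman}. For a martingale that starts at zero and has increments bounded by $a$, the probability of ending at or above $y>0$ with predictable variance at most $v$ is at most $\exp\{-y^2/(2v+2ay)\}$. It first gives $\max_i|W_i|\le CM/n$ with high probability. Hence, with high probability,
\[
\widehat\theta_i-\theta_i^\star=W_i/G_i+o(1/n)=O(1/n)\qquad\text{for all }i .
\]
On this event only pairs whose ranks differ by at most a constant can be misordered. If such a pair has $\theta_i^\star>\theta_j^\star$ and is misordered, then
\[
W_j/G_j-W_i/G_i\ge\{q'(t_i)-o(1)\}/n .
\]
By (d), the left side has predictable variance at most $(2+o(1))/\{M\mathcal I_n(t_i)\}$. Its increments are $O(m/M)$. So the probability of misordering the pair on this event is at most
\begin{equation}\label{eq:pair}
\exp\Big\{-(1-o(1))\frac{M\,\mathcal I_n(t_i)\,q'(t_i)^2}{4n^2}\Big\}=n^{-\lambda\cE_n(t_i)+o(1)} .
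\end{equation}
There are $O(n)$ such pairs. This proves the upper bound on the ranking error and the sufficient condition for exact recovery.

\smallskip\noindent\textbf{Step 5. A hard family of rankings and assignments.}
Let $t_*$ minimize $\cE_n(t)$. Start from the identity ranking. Choose $n_0=\lfloor n/\log^2n\rfloor$ disjoint pairs of adjacent items with ranks $nt_*+o(n)$, and call these items marked. For $\bm\epsilon\in\{0,1\}^{n_0}$, exchange the scores in pair $j$ when $\epsilon_j=1$.

A user has \emph{type $j$} if exactly one of the $2m$ positions in the list holds a marked item, and that item is in pair $j$. A user is \emph{mixed} if at least two positions hold marked items.

Consider a user of type $j$. Put the marked slot first, and let $\bg$ be the gap vector under the identity ranking. Exchanging pair $j$ changes $\gamma_1$ by an amount $\delta$ with $|\delta|=\{q'(t_*)+o(1)\}/n$. Choose a cell containing a style at which $J_\beta(\gamma_1)\pi(\bg,\beta)$ is within $1/n$ of its infimum. If $\epsilon_j=0$, draw the style uniformly from this cell. If $\epsilon_j=1$, draw it with density $1-\delta r$ relative to the uniform law. Here $r$ is given by Theorem~\ref{thm:lose} if the slot is regular, and $r=0$ otherwise. This is a probability density for large $n$. All other users receive one fixed style.

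The resulting law $\Pp_{\bm\epsilon}$ is a mixture over assignments. It therefore suffices to bound the Bayes risk when $\bm\epsilon$ is uniform.

\smallskip\noindent\textbf{Step 6. The likelihood ratio for one exchange.}
Condition on which users have which type and which are mixed. With probability tending to one, there are $(2+o(1))M$ users of each type $j$, and at most $CLm^2/\log^4n$ mixed users. Assume that this is so.

By Theorem~\ref{thm:lose}, the likelihood ratio of $\epsilon_j=1$ to $\epsilon_j=0$ for one user of type $j$ is $1+\Delta$, where
\[
\Delta=\delta\{s(z_1,\gamma_1)+\zeta(\bX)+o(1)\}.
\]
For an irregular slot the same formula holds with a bounded $\zeta$. Under $\epsilon_j=0$ we have $\E\Delta=0$ and $|\Delta|\le C/n$. Conditioning the other positions to be unmarked changes the law of the list by $o(1)$ in total variation. So Lemma~\ref{lem:window}(ii)--(iii) and Lemma~\ref{lem:lists} give $\E\Delta^2=\{q'(t_*)^2\mathcal I_n(t_*)+o(1)\}/n^2$.

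Let $Y_j=\sum\log(1+\Delta)$ and $v_j=\sum\E\Delta^2$, with both sums over the users of type $j$. Then
\[
v_j=(8\lambda\cE_n+o(1))\log n .
\]
Let $P_0$ and $P_1$ be the laws of these users' data under $\epsilon_j=0$ and $\epsilon_j=1$. For $\kappa\in[0,1]$, let $P_\kappa\propto e^{\kappa Y_j}P_0$. Expand each summand to second order. The total remainder is $O(M/n^3)=o(1)$. We find that $\log\E_0e^{\kappa Y_j}=-\kappa(1-\kappa)v_j/2+o(1)$, and that under $P_\kappa$ the sum $Y_j$ has mean $(\kappa-\frac12)v_j+o(1)$ and variance $v_j+o(1)$. The event $|Y_j-(\kappa-\frac12)v_j|\le v_j^{2/3}$ thus has $P_\kappa$-probability tending to one, and on it
\begin{equation}\label{eq:tilt}
\frac{dP_0}{dP_\kappa}\ge e^{-\kappa^2v_j/2-o(v_j)},\qquad
\frac{dP_1}{dP_\kappa}\ge e^{-(1-\kappa)^2v_j/2-o(v_j)} .
\end{equation}
Under $P_{1/2}$, the central limit theorem shows that each of $\{Y_j\ge1\}$ and $\{Y_j\le-1\}$ has probability tending to $\frac12$. Hence, uniformly in $j$,
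\begin{equation}\label{eq:tail}
\min\{P_0(Y_j\ge1),\,P_1(Y_j\le-1)\}\ge n^{-\lambda\cE_n-o(1)} .
\end{equation}

\smallskip\noindent\textbf{Step 7. Many exchanges.}
Let $\bm\epsilon^j$ be $\bm\epsilon$ with coordinate $j$ flipped. Then
\[
\log(d\Pp_{\bm\epsilon^j}/d\Pp_{\bm\epsilon})=(1-2\epsilon_j)Y_j+Y_j',
\]
where $Y'_j$ comes from the mixed users. By symmetry, a mixed user sees pair $j$ with probability at most $2m/n_0$. Such a user contributes a term whose mean and second moment are $O(m^2/n^2)$. So the mean and variance of $Y_j'$ are $O(m^4/\log n)=o(1)$.

The variables $Y_1,\ldots,Y_{n_0}$ and the data of the mixed users are mutually independent. Let $F_j$ be the event that $\bm\epsilon^j$ has likelihood at least that of $\bm\epsilon$. By (\ref{eq:tail}), $\Pp_{\bm\epsilon}(F_j)\ge n^{-\lambda\cE_n-o(1)}$. The two error probabilities of any test between $\bm\epsilon$ and $\bm\epsilon^j$ sum to at least $\Pp_{\bm\epsilon}(F_j)$. Averaging over $\bm\epsilon$ and summing over $j$, we see that every procedure misorders at least $n^{1-\lambda\cE_n-o(1)}$ pairs on average. This proves the lower bound on $\mathfrak M_n$.

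Now let $\limsup\lambda\cE_n<1$. With probability tending to one, at least half of the indices satisfy $Y_j'\ge-1$. By independence and (\ref{eq:tail}), the number of events $F_j$ that occur tends to infinity in probability. A vector with at least $k$ equally or more likely neighbors has posterior probability at most $1/k$. So, for each $k$, the Bayes probability of exact recovery is at most $1/k+o(1)$.

\smallskip\noindent\textbf{Step 8. Binary data and revealed styles.}
If only the signs are observed, repeat the proof with $u_{la}=v_{la}=0$ and $\zeta=0$. If the styles are revealed, use $u_{la}=\ell_{\beta^{(l)}}(X_a^{(l)}\mid\check\gamma_a^{(l)})$ and $v_{la}=J_{\beta^{(l)}}(\gamma_a^{(l)})$ in Steps 1--4. In Step 5, give each user of type $j$ a style minimizing $J_\beta(\gamma_1)$, for both values of $\epsilon_j$. Then Steps 6 and 7 apply with $\zeta=\ell_\beta(X_1\mid\gamma_1)$. \hfill$\blacksquare$

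\bigskip\noindent\textbf{Proof of Theorem \ref{thm:price}.}
Part (1) follows from (\ref{eq:pair}) for the binarized algorithm.

For part (2), use the construction in Step 5 above, starting from the given ranking, with the given pair as the only marked pair. This time every user draws a cell uniformly among those with intercept $\alpha$, and the cell is revealed. Within the cell the style is uniform, except that users of type 1 have density $1-\delta r$ after the exchange. Call the laws before and after the exchange $\Pp_0$ and $\Pp_1$. The law $\Pp_0$ is the one in the hypothesis.

Since $\pi\le K^mD^{-d}\to0$, Step 6 holds with $v_1=(8\lambda E+o(1))\log n$. There are $O(Lm^2/n^2)$ mixed users with probability tending to one, so their log-likelihood ratio tends to zero in probability. Define $\Pp_\kappa$ from $\Pp_0$ by tilting only the users of type 1, conditionally on the types. Then (\ref{eq:tilt}) holds for the full data, on an event of $\Pp_\kappa$-probability tending to one.

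Let $F$ be the event that the procedure reports the order that is correct under $\Pp_0$. Fix $\kappa\in[0,1]$ with $4\kappa^2E<E'$. If $\Pp_\kappa(F^c)\ge\frac12$, then $\Pp_0(F^c)\ge n^{-4\kappa^2\lambda E-o(1)}$, which contradicts the hypothesis for large $n$. Hence $\Pp_\kappa(F)\ge\frac12$, and
\[
\Pp_1(F)\ge n^{-4(1-\kappa)^2\lambda E-o(1)}.
\]
Let $\kappa$ increase to $\min\{1,\sqrt{E'/(4E)}\}$. Since $\Pp_1$ is a mixture over assignments, some assignment has at least this error probability. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:entropy}.}
Here $\Lambda\sim\log\log n$. Suppose that $\limsup m/m^\star<1$, and let $\beta$ minimize $H$. For short lists, $\pi=0$. For long lists, the law of large numbers gives $-m^{-1}\log P_{\bg,\beta}(\bX)\to H(\beta)$ in probability, uniformly in $\gamma_1$. Thus $\E\pi(\bg,\beta)\to0$, and $J^{(n)}\to0$ uniformly.

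Suppose that $\liminf m/m^\star>1$. Given $\bg$, the variable $-\log P_{\bg,\beta}(\bX)$ has variance at most $Cm$. By the uniform law of large numbers, with probability tending to one its conditional mean is $m\{H(\beta)+o(1)\}$ for all $\beta$ and $\gamma_1$ at once. Chebyshev's inequality gives $\inf_\beta\pi(\bg,\beta)\to1$ in probability. Hence $J^{(n)}\to\min_\beta J_\beta$ uniformly. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:window}.}
For short lists, $J^{(n)}=0$. Also $mH(0)\le d\Lambda/2$, so the argument of $\Phi$ tends to $-\infty$.

For long lists, Lemma~\ref{lem:window}(iii) shows that on $\Gamma_n$ the infimum in (\ref{eq:usable}) equals $J_0(\gamma_1)\pi(\bg,0)+o(1)$. The complement of $\Gamma_n$ contributes $o(1)$ to $\mathcal I_n(t)$, as shown in the proof of Lemma~\ref{lem:lists}. Finally,
\[
\E\,\pi(\bg,0)=\Pp\Big\{-\sum_{a=1}^m\log p_0(X_a\mid\gamma_a)>d\Lambda\Big\}.
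\]
The first term of the sum is bounded. The others are i.i.d.\ and bounded, with variance $V(0)>0$ by Assumption~\ref{as:regime}. The central limit theorem gives the formula. If $\rho_n\ge(\log n)^{-C}$, then $\log\log n-\Lambda=o(\sqrt\Lambda)$, which proves the last claim. \hfill$\blacksquare$

\section{Proof of Lemmas}\label{sec:lemmas}

The first two proofs use a standard oscillatory integral bound. Let $g=h(\cdot,k)-h(\cdot,k')$ with $k\ne k'$, and let $\chi$ be smooth with compact support. Then
\begin{equation}\label{eq:vdc}
\Big|\int e^{\mathrm i\xi^\top g(\gamma)}\chi(\gamma)\,d\gamma\Big|\le C(1+|\xi|)^{-c}.
\end{equation}
Indeed, for each unit vector $e$, the function $e^\top g$ is analytic and nonconstant, so at each point one of its derivatives is nonzero. Van der Corput's lemma \citep[Chapter VIII, \S1]{stein} gives decay of order $|\xi|^{-1/j}$ on an interval where the $j$th derivative is bounded away from zero. Compactness in $(e,\gamma)$ and a partition of unity give (\ref{eq:vdc}).

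We also note that $\nu$ has a bounded continuous density that is positive on $(-B,B)$.

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:phase}.}
By Assumption~\ref{as:model} and analyticity, the quadratic form $\E\sum_{k<K}(\omega_k+\xi^\top h_k(\gamma))^2$ is positive definite. This proves the bound near $\vartheta=0$. The left side is continuous in $\vartheta$. It vanishes only if each $\omega_k+\xi^\top h_k$ is a constant in $2\pi\mathbb Z$, which forces $\vartheta=0$. Finally, the density of $\nu$ dominates a nonzero smooth bump. By (\ref{eq:vdc}), the left side stays bounded away from zero as $|\xi|\to\infty$. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:coll}.}
Let $\gamma_1,\gamma_2,\ldots$ be independent with densities at most $C$ on $[-B,B]$, and let $g$ be as in (\ref{eq:vdc}). These densities are dominated by one smooth bump. Some power $k_1$ of the right side of (\ref{eq:vdc}) is integrable over $\R^d$. Hence $\sum_{a\le k_1}g(\gamma_a)$ has a bounded density. Applying this to independent copies of one variable also gives
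\[
\sup_v\Pp\{|g(\gamma_1)-v|\le w\}\le Cw^{d/k_1}.
\]
Choose $k_1$ to work for all $k\ne k'$, and put $k_0=K^2k_1$. Two far strings show the same pair of unequal levels in at least $k_1$ places. Conditioning on the other gaps gives $\Pp(\bx\sim_w\bx')\le Cw^d$. For any two distinct strings, we get $\Pp(\bx\sim_w\bx')\le Cw^{d/k_1}$.

Now bound $P^*_{\bg^\circ}$ by $\sum_{\beta\in\mathcal N}P_{\bg^\circ,\beta}$. For fixed $\beta,\beta',\bx,\bx'$, weight $\nu^{\otimes m}$ by $P_{\bg^\circ,\beta}(\bx)P_{\bg^\circ,\beta'}(\bx')$ and normalize. The gaps remain independent, with densities at most $C$, and the normalizing constants sum to one over $(\bx,\bx')$. This proves the first bound. The second follows in the same way with the weight $P_{\bg^\circ,\beta}(\bx)$, since each string has at most $(Km)^{k_0}$ near strings. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:window}.}
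For short lists, all the sets of rare strings involved are empty. So let the lists be long.

Under $P_{\bg,\beta}$, the variable $\log P_{\bg,\beta}(\bX)$ is a sum of independent bounded terms. By Assumption~\ref{as:regime}, compactness and the uniform law of large numbers, its variance is at least $cm$ for typical lists and all $\beta$. By the Berry--Esseen theorem,
\begin{equation}\label{eq:BE}
P_{\bg,\beta}\{|\log P_{\bg,\beta}(\bX)+d\Lambda|\le Cb\}=O(b/\sqrt m)=o(1).
\end{equation}
We have $P^*_{\bg}\ge P_{\bg,\beta}/2$. By Markov's inequality, $P^*_{\bg}(\bX)\le e^bP_{\bg,\beta}(\bX)$ except with probability $\Lambda^Ce^{-b}$. Deleting at most $b$ coordinates and passing to $\bg^\circ$ change $\log P^*$ by $O(b)$. So (\ref{eq:BE}) gives (i).

Deleting the first coordinate in (i) gives an event independent of $X_1$, which proves (ii). Part (iii) follows from (\ref{eq:lip}), (\ref{eq:BE}) and the continuity of $J$.

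For (iv), note that the Hessian of $\log P_{\bg,\beta}(\bx)$ in $\beta$ is minus the covariance matrix of $(N,T_{\bg})$. The quadratic form in the proof of Lemma~\ref{lem:phase} is positive definite. So, for typical lists, the eigenvalues of this covariance matrix are at least $cm$ on the convex hull of $\cB_n$. Since $P_{\bg,\widehat\beta}\ge P_{\bg,\beta}/2$, Taylor's formula gives
\[
|\widehat\beta-\beta|\le C\big\{m^{-1}|\nabla_\beta\log P_{\bg,\beta}(\bX)|+m^{-1/2}\big\}.
\]
Hence $\E_{\bg,\beta}|\widehat\beta-\beta|\le Cm^{-1/2}$. The score is Lipschitz in $\beta$, so (iv) follows from (i). \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:flat}.}
Let $Q(v)\ne0$, and let $y\ne0$ lie in the Euclidean unit ball. Put $\kappa(v,y)=\sum_j|z_j|^{-1}$, where the $z_j$ are the complex roots of $z\mapsto Q(v+zy)$. Along a line parallel to $y$, parametrized by arc length $t$, we have $\kappa\le\sum_j|t-t_j|^{-1}$ for at most $D'$ real numbers $t_j$. The integral of $\min\{\kappa,\mu\}$ over the part of the line inside the cube is therefore at most $CD'\log(R\mu)$. For each $y$, it follows that
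\[
\mathrm{vol}\{v\in[-R,R]^d:\kappa(v,y)>\mu\}\le CR^{d-1}D'\log(R\mu)/\mu .
\]
By Fubini's theorem, for $v$ outside a set of twice this volume, $\kappa(v,y)\le\mu$ holds on at least half of the unit ball.

Fix such a $v$, and let $Q_k$ be the homogeneous part of degree $k$ of $y\mapsto Q(v+y)/Q(v)$. Up to sign, $Q_k(y)$ is the $k$th elementary symmetric function of the numbers $z_j^{-1}$. Thus $|Q_k|\le\mu^k/k!$ on half of the ball. The Remez inequality of \citet{bg} states that
\[
\sup_{\mathcal V}|P|\le\big\{4d\,\mathrm{vol}(\mathcal V)/\mathrm{vol}(\mathcal V')\big\}^k\sup_{\mathcal V'}|P|
\]
for a polynomial $P$ of degree at most $k$, a convex body $\mathcal V\subset\R^d$, and a measurable $\mathcal V'\subset\mathcal V$ of positive volume. By homogeneity, $|Q_k(y)|\le(C\mu|y|)^k/k!$ for all $y$. Summing over $k\ge1$ proves the lemma. \hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:lists}.}
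Put $t=\sigma(i)/n$. Up to an error $O(m/n)$ in total variation, the ranks at the other positions have the form $\lceil nU\rceil$ for independent uniform variables $U$. Replacing each $\lceil nU\rceil/n$ by $U$ gives a vector $\widetilde\bg$ within $C/n$ of $\bg$. Its coordinates are independent. The first is $\pm\{q(t)-q(U)\}$, which has density at most $C$ on $[-B,B]$, and the others have law $\nu$.

For each $\varepsilon>0$, the event $|\widetilde\gamma_1|>B-\varepsilon$ has probability at most $C\varepsilon$. Off this event, the law of $\widetilde\bg$ is at most a constant depending on $\varepsilon$ times $\nu^{\otimes m}$. Hence $\widetilde\bg\in\Gamma_n$ with probability tending to one, uniformly in $t$. This proves regularity. The formula for the expectation follows from Lemma~\ref{lem:window}(iii), since $I$, $J_\beta$ and $\pi$ are even in $\gamma_1$.

Finally, $I+J^{(n)}$ lies between two positive constants on $[-B,B]$, and the law of $q(t)-q(U)$ is continuous in $t$ in total variation. This gives the claims about $\mathcal I_n$. \hfill$\blacksquare$

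\begin{thebibliography}{99}

\bibitem[Afsharrad et~al.(2026)]{afsharrad}
Afsharrad, A., Zhou, R., Viano, L., Lall, S., and Ghavamzadeh, M. (2026). Beyond binary preferences: A principled framework for reward modeling with ordinal feedback. arXiv:2603.02232.

\bibitem[Agresti(1992)]{agresti}
Agresti, A. (1992). Analysis of ordinal paired comparison data. \emph{Journal of the Royal Statistical Society, Series C}, 41:287--297.

\bibitem[Aiyer and Shao(2026)]{aiyer}
Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.

\bibitem[Andersen(1970)]{andersen}
Andersen, E.~B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{Journal of the Royal Statistical Society, Series B}, 32:283--301.

\bibitem[Bonhomme(2012)]{bonhomme}
Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.

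\bibitem[Bonhomme et~al.(2024)]{bjw}
Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

\bibitem[Bradley and Terry(1952)]{bt}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

\bibitem[Brudnyi and Ganzburg(1973)]{bg}
Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7:345--356.

\bibitem[Chamberlain(2010)]{chamberlain}
Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica}, 78:159--168.

\bibitem[Chen et~al.(2022)]{cgz}
Chen, P., Gao, C., and Zhang, A.~Y. (2022). Optimal full ranking from pairwise comparisons. \emph{The Annals of Statistics}, 50:1775--1805.

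\bibitem[Chen et~al.(2026)]{ccb}
Chen, Y., Chakraborty, A., and Bhadra, A. (2026). Covariate-dependent joint modeling of multivariate ordinal preferences and its connections with comparison models. arXiv:2610.09070.

\bibitem[Dhaene and Weidner(2023)]{dw}
Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

\bibitem[Freedman(1975)]{freedman}
Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{The Annals of Probability}, 3:100--118.

\bibitem[Han et~al.(2024)]{htx}
Han, R., Tang, W., and Xu, Y. (2024). Statistical inference for pairwise comparison models. arXiv:2401.08463.

\bibitem[Lepski et~al.(1999)]{lns}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Neyman and Scott(1948)]{ns}
Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.

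\bibitem[Peres and Solomyak(1996)]{ps}
Peres, Y. and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. \emph{Mathematical Research Letters}, 3:231--239.

\bibitem[Shah and Wainwright(2018)]{sw}
Shah, N.~B. and Wainwright, M.~J. (2018). Simple, robust and optimal ranking from pairwise comparisons. \emph{Journal of Machine Learning Research}, 18(199):1--38.

\bibitem[Shmerkin(2014)]{shmerkin}
Shmerkin, P. (2014). On the exceptional set for absolute continuity of Bernoulli convolutions. \emph{Geometric and Functional Analysis}, 24:946--958.

\bibitem[Stein(1993)]{stein}
Stein, E.~M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

\bibitem[Strassen(1962)]{strassen}
Strassen, V. (1962). Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Transactions of the Third Prague Conference on Information Theory}, pages 689--723.

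\bibitem[Thurstone(1927)]{thurstone}
Thurstone, L.~L. (1927). A law of comparative judgment. \emph{Psychological Review}, 34:273--286.

\bibitem[Wang and Shah(2019)]{wangshah}
Wang, J. and Shah, N.~B. (2019). Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. In \emph{Proceedings of the International Conference on Autonomous Agents and Multiagent Systems}.

\bibitem[Waterman and Lindsay(1996)]{wl}
Waterman, R.~P. and Lindsay, B.~G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13.

\bibitem[Xu et~al.(2025)]{xzw}
Xu, S., Zhang, J., and Wang, J. (2025). When less is more: Binary feedback can outperform ordinal comparisons in ranking recovery. arXiv:2507.01613.

\end{thebibliography}

\end{document}
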